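# RECURSIVE *M*-ESTIMATES FOR AN AUTOREGRESSIVE PROCESS WITHOUT A MEAN: A THRESHOLD AT ONE HALF

Claude

*Autonomous unpublished manuscript*

Consider the stochastic approximation version of Huber's *M*-estimate for a stationary autoregression of order $q$, with harmonic gains, unweighted regressors and no truncation. We ask at which parameters $\theta$ it converges in probability for every nondegenerate symmetric innovation law that has a logarithmic moment and puts mass near zero. For $q=1$ this happens if and only if $|\theta|>1/2$. For $q=2$ the set of such parameters has nonempty interior, and for $q\ge3$ it has measure zero. If $q=1$ and $|\theta|<1/2$, or if $q\ge3$ and $\theta$ avoids a null set, regularly varying tails with tail index in $(0,1)$ drive the estimate to infinity in probability. For first-order models we also treat power weights and, for symmetric Pareto-type tails and polynomial gains, find the exact rate when the weight is not integrable.

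*Key words and phrases.* Robustness, stochastic approximation, infinite mean, clusters of extremes.

## 1. Introduction

Let
$$X_{n+1}=\langle\theta,x_n\rangle+U_{n+1},\qquad x_n=(X_n,\dots,X_{n-q+1}),\tag{1.1}$$
be a stationary autoregression. Campbell (1982) proposed estimating $\theta$ by
$$T_{n+1}=T_n+a_n\gamma(x_n)\,\psi(X_{n+1}-\langle T_n,x_n\rangle)\tag{1.2}$$
with $\psi$ bounded, and proved almost sure convergence under mixing and moment conditions. For the ordinary *M*-estimate, $\gamma(x)=x$, her conditions require at least six moments. She suggested that they could be weakened, and her simulations with Cauchy innovations supported this. The present paper determines how far one can go.

Englund, Holst and Ruppert (1989) developed the asymptotic theory of recursive estimators for mixing processes. Sharia (2008) treated (1.2) without mixing assumptions, by a martingale argument that uses $\sum a_n^2|\gamma(x_n)|^2<\infty$. Stochastic approximation with infinite variance has been studied by Krasulina (1969), Wang et al. (2021) and Głowacki, Kulik and Soulier (2026). There the increments are integrable, and the procedure finds the root of their expectation.

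A first moment is indeed enough for the recursive Huber estimate (Proposition 6.1). Without it there need be no expected increment, and the steps of (1.2) may be unbounded although $a_n\to0$. We show that the estimate can nevertheless converge, and that it does so because the observations are dependent.

To see why, take $q=1$ and $\gamma(x)=x$. A very large innovation is followed by steps of lengths about $D,|\theta|D,|\theta|^2D,\dots$. The first step throws the estimate away from $\theta$. While the regressor remains large, each later residual shows on which side of $\theta$ the estimate lies, and the recursion performs a bisection search. The later steps can undo the first only if $|\theta|+|\theta|^2+\cdots\ge1$, that is, $|\theta|\ge1/2$. In higher order the search must succeed in every direction at once. This is possible for a rotating regressor in the plane, and almost never possible in three or more dimensions.

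Some ingredients of this picture are classical. Geometric clusters of extremes were described by Davis and Resnick (1985). The condition that a term of a series not exceed the sum of its successors goes back to Kakeya (1914). Deterministic subgradient methods with geometrically decreasing steps were analysed by Shor (see Shor, 1985) and Goffin (1977). Greedy choices of signs for sequences of vectors are studied by Albors et al. (2024). Our problem is to control all the overlapping and interrupted clusters at once, with no regularity of the tail, and to decide when the greedy search fails.

The results are stated in Section 2. Section 3 contains the lemma that takes the place of a law of large numbers. Convergence is proved in Section 4 and divergence in Section 5. Section 6 treats the integrable case, the boundary and the rate.

## 2. Statement of results

Throughout,
$$\gamma(x)=|x|^{p-1}x,\qquad \gamma(0)=0,$$
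where $p>0$ and $|\cdot|$ is the Euclidean norm. The *roots* of $\theta$ are those of $z^q-\theta_1z^{q-1}-\dots-\theta_q$, and $\Theta_q$ is the set of $\theta$ whose roots lie in the open unit disc. Let $\mathcal F_n=\sigma(U_j,\ j\le n)$. The initial estimate $T_0$ is any $\mathcal F_0$-measurable vector.

**CONDITIONS.**

**B1:** $\theta\in\Theta_q$, the $U_j$ are i.i.d. with $E\log^+|U|<\infty$, and $\{X_n\}$ is the causal stationary solution of (1.1).

**B2:** $\psi$ is measurable, $|\psi|\le1$, and $\psi(t)\to\pm1$ as $t\to\pm\infty$.

**B3:** $a_n>0$, $a_n\to0$, $a_{n+1}/a_n\to1$, and $\sum E\min(1,a_n|U|^p)=\infty$.

**B4:** $P(|U|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<p$.

The logarithmic moment is the usual condition for the stationary solution to exist. Condition B2 covers the sign function and *Huber's function* $\psi(t)=\max\{-1,\min(t,1)\}$. The series in B3 diverges whenever $\sum a_n=\infty$ and $P(U\ne0)>0$.

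**THEOREM 1.** *Assume* B1–B3 *and $E|U|^p=\infty$. Then $T_n\to\theta$ in probability in each of the following cases.*

(a) *$q=1$ and $|\theta|^p>1/2$.*

(b) *$q=2$ and the roots are $\rho e^{\pm i\omega}$, with $\omega_0\le\omega\le\pi-\omega_0$ and $\rho_0<\rho<1$. Here $\omega_0\in(0,\pi/2)$ is arbitrary, and $\rho_0<1$ depends only on $p$ and $\omega_0$.*

The innovations in Theorem 1 need not be symmetric or centered, and need not have a density.

**THEOREM 2.** *Assume* B1–B4. *Then $|T_n|\to\infty$ in probability in each of the following cases.*

(a) *$q=1$ and $|\theta|^p<1/2$.*

(b) *$p=1$, $\theta$ lies outside a Lebesgue null set depending only on $q$, and either $q\ge3$, or $q=2$ and the roots are real.*

Call an innovation law *admissible* if it is symmetric and nondegenerate, $P(|U|<1)>0$, and $E\log^+|U|<\infty$.

**THEOREM 3.** *Let $p=1$, let $\psi$ be Huber's function, let $a_n=1/(n+1)$, and fix $T_0\in\mathbb R^q$. Let $G_q$ be the set of $\theta\in\Theta_q$ such that $T_n\to\theta$ in probability for every admissible law. Then*
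$$G_1=\{\theta:\tfrac12<|\theta|<1\},$$
*$G_2$ has nonempty interior, and $G_q$ is Lebesgue null for $q\ge3$.*

The boundary $|\theta|=1/2$ is excluded from $G_1$ by a slowly varying tail. For tails of Pareto type it lies on the side of convergence.

**THEOREM 4.** *Let $q=1$ and $1/2\le|\theta|^p<1$, and let $\psi$ be Huber's function. Assume* B1, *with $U$ symmetric and $t^\alpha P(|U|>t)$ tending to a positive finite limit, where $0<\alpha<p$. Let $a_n=(n+1)^{-b}$ with $0<b<p/\alpha$. Then $n^{b/(1+p)}(T_n-\theta)$ is bounded in probability and does not tend to zero in probability.*

For example, with Cauchy innovations, $p=6$ and $0.9\le|\theta|<1$, every rate $n^{-\kappa}$ with $0<\kappa<6/7$ is attained by a suitable $b$. As $|\theta|\uparrow1$ one may let $p\to\infty$, and the attainable exponents approach $1/\alpha$. For $\alpha<2$ this is the exponent found for nonrecursive *M*-estimates by Davis, Knight and Liu (1992).

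## 3. Lemmas

Let $A$ be the companion matrix, $v_0=(1,0,\dots,0)$ and $v_i=A^iv_0$, so that $x_{j+1}=Ax_j+U_{j+1}v_0$. Put
$$e_j=T_j-\theta,\qquad J_j=a_j|x_j|^p,\qquad V_j=|U_j|^p,\qquad \varphi(y)=E\min(1,V/y).$$
Then
$$e_{j+1}=e_j+a_j\gamma(x_j)\psi(U_{j+1}-\langle e_j,x_j\rangle),\qquad |e_{j+1}-e_j|\le J_j .$$
By stationarity, $J_j\to0$ in probability. The function $\varphi$ is nonincreasing, and $\int_1^\infty\varphi(y)\,dy/y<\infty$ by B1. The letters $c,C$ denote positive constants that may change between occurrences. From (1.1) and B3,
$$a_jV_{j+1}\le C(J_j+J_{j+1}).\tag{3.1}$$

**LEMMA 3.1.** *Assume* B1 *and* B3.

(i) *$E\{|x_0|^p;\ |x_0|^p\le y\}\le Cy\varphi(y)$ for all $y>0$.*

(ii) *There is a constant $C_1$ such that, whenever $z_{j+1}=Az_j+u_{j+1}v_0$ for $m\le j<n$,*
$$\sum_{j=m}^na_j|z_j|^p\le C_1\Big(a_m|z_m|^p+\sum_{j=m+1}^na_j|u_j|^p\Big).$$

**PROOF.** Choose a norm $\|\cdot\|$ in which $A$ has operator norm less than some $\lambda<1$. Then
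$$\|Az+uv_0\|\le\max(\lambda\|z\|,\,C|u|).\tag{3.2}$$
With $Y=\|x_0\|^p$, stationarity gives $E\min(Y,y)\le E\min(\lambda^pY,y)+E\min(CV,y)$. Also $\min(Y,y)-\min(\lambda^pY,y)\ge(1-\lambda^p)Y1\{Y\le y\}$. Part (i) follows by equivalence of norms.

For (ii), iterate $\|z_{j+1}\|^p\le\lambda^p\|z_j\|^p+C|u_{j+1}|^p$ and sum, using the bound $a_{j+i}\le C\lambda^{-pi/2}a_j$ implied by B3. ∎

For $\eta\in(0,1)$ and $k\le n$, define
$$I_j=1\{1+|U_{j+1}|>\eta|x_j|\},\qquad H_k=\sum_{j=k}^nJ_j,\qquad N_k=\sum_{j=k}^{n-1}J_jI_j .$$
When $I_j=0$ the regressor is large and moves almost deterministically. The next lemma shows that the remaining times carry little weight, simultaneously in all intervals ending at $n$.

**LEMMA 3.2.** *Assume* B1, B3 *and $EV=\infty$. For each $\eta\in(0,1)$,*
$$\lim_{m\to\infty}\ \sup_{n>m}\ P\{N_k>\eta(1+H_k)\text{ for some }k\in[m,n)\}=0 .$$

**PROOF.** Constants may depend on $\eta$. Take $m$ so large that $a=\sup_{j\ge m}a_j\le1$, and set
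$$S_k=1+\sum_{j=k}^{n-1}a_jV_{j+1},\qquad y(s)=(s/a)^{1/2}.$$
By (3.1), $S_k\le C(1+H_k)$. If $I_j=1$, then $|x_j|^p\le C\max(1,V_{j+1})$.

We begin with the times at which $V_{j+1}>y(S_j)$. Since $S_j\le S_k$ for $j\ge k$, they contribute at most $ZS_k$ to $N_k$, where
$$Z=\sum_{j=m}^{n-1}S_j^{-1}J_jI_j\,1\{V_{j+1}>y(S_j)\}.$$
The variables $S_j$ and $U_{j+1}$ are functions of $(U_i)_{i>j}$, which is independent of $x_j$. Condition the $j$th term on these innovations and apply Lemma 3.1(i). Since $a_jV_{j+1}=S_j-S_{j+1}$,
$$EZ\le CE\sum_{j=m}^{n-1}(S_j-S_{j+1})\frac{\varphi(y(S_j))}{S_j}\le C\int_1^\infty\varphi(y(s))\frac{ds}s=2C\int_{a^{-1/2}}^\infty\varphi(y)\frac{dy}y .$$
This tends to zero as $m\to\infty$, uniformly in $n$.

For the other times, let $s\in\{1,2,4,\dots\}$ and put
$$y_s=y(2s),\qquad h_s=E\min(V,y_s),\qquad B_j^s=J_jI_j1\{V_{j+1}\le y_s\}.$$
Then $B_j^s\le Cay_s$ and $h_s\ge h_1$. Since $EV=\infty$, $h_1\to\infty$ as $m\to\infty$.

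Let $k_s$ be the largest $k\in[m,n)$ with $h_s\sum_{j=k}^{n-1}a_j\ge4s$, and let $k_s=m$ if there is none. As $ay_s\le2s$, in either case
$$h_s\sum_{j=k_s}^{n-1}a_j\le6s.\tag{3.3}$$
If such a $k$ exists, then $\sum_{j=k_s}^{n-1}a_j\min(V_{j+1},y_s)$ has mean at least $4s$ and variance at most $6say_s$. In that case Chebyshev's inequality gives $P(S_{k_s}<2s)\le C(a/s)^{1/2}$.

By Lemma 3.1(i) and (3.3), $\sum_{j=k_s}^{n-1}E(B_j^s)^2\le Csay_s$. For $\kappa>0$, Kolmogorov's inequality therefore gives
$$P\Big\{\max_{k_s\le l<n}\Big|\sum_{j=k_s}^{l}\{B_j^s-E(B_j^s\mid\mathcal F_j)\}\Big|>\kappa s\Big\}\le C\kappa^{-2}(a/s)^{1/2}.$$
The union over $s$ of these two kinds of exceptional event has probability $O(a^{1/2})$ for fixed $\kappa$.

Suppose none of them occurs. Given $k\in[m,n)$, choose $s$ with $s\le S_k<2s$. Then $k\ge k_s$, and $y(S_j)\le y_s$ for $j\ge k$. Choose $L$ with $P(1+|U|>\eta L)\le\kappa$, so that $E(B_j^s\mid\mathcal F_j)\le a_jL^p+\kappa J_j$. Using (3.3) once more,
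$$N_k\le ZS_k+\sum_{j=k}^{n-1}B_j^s\le(Z+2\kappa+6L^p/h_1)S_k+\kappa H_k .$$
Take $\kappa$ small and then let $m\to\infty$. ∎

## 4. Convergence in probability

**PROOF OF THEOREM 1.** We shall find constants $c,C$ with the following property. For each $\delta>0$, if $\eta$ is small enough and $m$ is large enough, then on every sample path and for all $n>m$,
$$|e_n|\le\delta+CJ_n+\max\Big\{|e_m|+CN_m-cH_m,\ \max_{m\le k<n}(CN_k-cH_k)\Big\}.\tag{4.1}$$

This suffices. Require also that $C\eta\le\min(\delta,c/2)$. By Lemma 3.2, outside an event whose probability is uniformly small for large $m$,
$$|e_n|\le2\delta+CJ_n+(|e_m|-cH_m/2)^+ .$$
Fix $m$ and let $n\to\infty$. By B3 the series $\sum a_jV_{j+1}$ of independent nonnegative terms diverges almost surely. Hence $H_m\to\infty$ by (3.1), and the theorem follows.

Two facts are common to both cases. First, there is a norm with $\|Ax\|=\rho\|x\|$. In (a) it is the absolute value, with $\rho=|\theta|$. In (b) it is $\|(s,t)\|=|s-\rho e^{i\omega}t|$. Let $\Lambda>\rho^{-p}$ and $\tilde J_j=a_j\|x_j\|^p$. For small $\eta$ and large $j$,
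$$\tilde J_j\le\Lambda\tilde J_{j+1}+\tilde J_jI_j .$$
Summing over $k\le j<n$ and returning to the Euclidean norm gives
$$J_k\le C_0\{(1-\Lambda^{-1})H_k+N_k+J_n\}.\tag{4.2}$$
In (a), $C_0=1$. In (b), for $\rho\ge1/2$, $C_0$ depends only on $p$ and $\omega_0$.

Second, let $\kappa\in(0,1)$. If $\eta$ is small enough, then $I_j=0$ and $|\langle e_j,x_j\rangle|\ge\kappa\delta|x_j|$ together imply
$$|\psi(U_{j+1}-\langle e_j,x_j\rangle)+\operatorname{sgn}\langle e_j,x_j\rangle|\le\kappa.\tag{4.3}$$
Indeed, the argument of $\psi$ has the sign of $-\langle e_j,x_j\rangle$ and modulus at least $(\kappa\delta-\eta)/\eta$.

*Case* (a). Choose $\Lambda<2$ and $\kappa$ with $c=2/\Lambda-1-\kappa>0$. Let $R_j=(|e_j|-\delta)^+$. If $|e_j|\le\delta$, then $R_{j+1}\le J_j$. If $|e_j|>\delta$ and $I_j=0$, then by (4.3) the step points toward zero and has length between $(1-\kappa)J_j$ and $J_j$. Thus in all cases
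$$R_{j+1}\le\max\{J_j,\ R_j-(1-\kappa)J_j+2J_jI_j\}.$$
Iteration gives
$$R_n\le J_n+\max\Big\{R_m-(1-\kappa)H_m+2N_m,\ \max_{m\le k<n}\big[2J_k-(1-\kappa)H_k+2N_k\big]\Big\}.\tag{4.4}$$
By (4.2) the square bracket is at most $-cH_k+4N_k+2J_n$. This proves (4.1).

*Case* (b). Write $\operatorname{cs}(u,x)=|\langle u,x\rangle|/(|u||x|)$, with value zero if either vector vanishes, and put $c_j=\operatorname{cs}(e_j,x_j)$. The matrix $A$ has no real eigenvector. By compactness there is $\sigma\in(0,1]$ such that
$$\operatorname{cs}(u,x)+\operatorname{cs}(u,Ax)\ge\sigma\qquad(u,x\ne0),$$
uniformly for $1/2\le\rho\le1$ and $\omega_0\le\omega\le\pi-\omega_0$. In the same range there is $b_0\in(0,1)$ such that $J_{j+1}\ge b_0J_j$ whenever $I_j=0$, $\eta$ is small and $j$ is large. Set $c=b_0\sigma/8$ and $\kappa=c/3$. These numbers depend only on $p$ and $\omega_0$.

Call $j$ *distant* if $|e_j|>\delta+J_j/\kappa$. We use the inequality
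$$|e+d|\le|e|+\langle e,d\rangle/|e|+|d|^2/(2|e|)$$
with $e=e_j$ and $d=e_{j+1}-e_j$. Suppose $j$ is distant and $I_j=0$. The middle term is at most $-(c_j-2\kappa)J_j$, by (4.3) if $c_j\ge\kappa$ and trivially otherwise. The last term is at most $\kappa J_j$. Hence, for every distant $j$,
$$|e_{j+1}|\le|e_j|-(c_j-c)J_j+2J_jI_j.\tag{4.5}$$

If $j$ is distant and $I_j=0$, the unit vectors along $e_j$ and $e_{j+1}$ differ by at most $2\kappa$. Those along $Ax_j$ and $x_{j+1}$ differ by at most $C\eta$. So $c_j+c_{j+1}\ge\sigma/2$ for small $\eta$. Consequently, for every distant $j$,
$$c_jJ_j+c_{j+1}J_{j+1}\ge4cJ_j(1-I_j).\tag{4.6}$$
If all $j\in[l,n)$ are distant, summing (4.5) and (4.6) yields
$$|e_n|\le|e_l|-cH_l+J_n+3N_l .$$

Either this applies with $l=m$, or there is a last $k\in[m,n)$ that is not distant. In the latter case $|e_{k+1}|\le\delta+(1+\kappa^{-1})J_k$, and the choice $l=k+1$ gives
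$$|e_n|\le\delta+(2+\kappa^{-1})J_k-cH_k+J_n+3N_k .$$
Choose $\rho_0\in[1/2,1)$ with $(2+\kappa^{-1})C_0(1-\rho_0^p)\le c/2$, and apply (4.2) with $\Lambda=\rho_0^{-p}$. This gives (4.1) with $c/2$ in place of $c$. ∎

## 5. Divergence

The response of the recursion to one very large innovation is described, after scaling, by the deterministic sequence
$$w_1=\gamma(v_0),\qquad w_{i+1}=w_i-\operatorname{sgn}\langle w_i,v_i\rangle\,\gamma(v_i).$$

**DEFINITION.** The parameter $\theta$ *leaves a residue* if there is $r\ge1$ such that $\langle w_i,v_i\rangle\neq0$ for $1\le i<r$ and $|w_r|>\sum_{i\ge r}|v_i|^p$.

If $q=1$ and $|\theta|^p<1/2$, this holds with $r=1$. The proof for higher orders locates the parameter through a zero of a power series with bounded coefficients. That device is familiar from the theory of Bernoulli convolutions (Solomyak, 1995).

**PROPOSITION 5.1.** *Let $p=1$. Almost every $\theta\in\Theta_q$ whose roots do not all have the same modulus leaves a residue.*

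**PROOF.** After discarding null sets, we may assume the following.

(i) The roots are simple and nonzero, and two of them have equal modulus only if they are conjugate. The roots then provide smooth local coordinates for $\theta$.

(ii) No sum $\sum_{j<i}\pm\langle v_j,v_i\rangle$ with $i\ge1$ vanishes. Each such sum is a nonzero polynomial in $\theta$, since at $\theta=(t,0,\dots,0)$ it has degree $2i-1$ in $t$.

(iii) Let $\lambda$ be a root of largest modulus. For each $l$, the $2^l$ numbers $P(\lambda)$, where $P(z)=\sum_{j<l}\pm z^j$, are distinct. If $\lambda$ is not real, no three of them are collinear.

To justify the last assertion, let $P_1,P_2,P_3$ be distinct. Each coefficient of $P_1-P_2$, and of $P_1-P_3$, is either zero or twice that of $P_1$. If $(P_1-P_2)/(P_1-P_3)$ were constant, it would therefore equal one, which is impossible. A nonconstant rational function is real only on a null subset of the plane.

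By (ii), $w_k=\sum_{i<k}\sigma_iv_i$ with signs $\sigma_i=\sigma_i(\theta)\in\{-1,1\}$. If $\lim w_k\ne0$, then $\theta$ leaves a residue. Suppose that $\lim w_k=0$ on a set of positive measure. The vectors $v_0,\dots,v_{q-1}$ form a basis, so $v_0$ has a nonzero component along every eigenvector of $A$. On this set, therefore,
$$f_\theta(z)=\sum_{i\ge0}\sigma_i(\theta)z^i$$
vanishes at every root of $\theta$.

Work locally, and let $\mu(\theta)$ be a smooth branch of a root whose modulus is not the largest. It is a zero of $f_\theta$ of finite order. Hence there are $d\ge1$, $c>0$ and a set $\mathcal E$ of positive measure on which
$$f_\theta^{(d-1)}(\mu(\theta))=0,\qquad |f_\theta^{(d)}(\mu(\theta))|\ge c.\tag{5.1}$$
Let $\theta^*\in\mathcal E$ be a density point of $\mathcal E$. Let $\lambda$ be its root of largest modulus, put $\rho=|\lambda|$, and choose $|\mu(\theta^*)|<\nu<\tau<\rho$. Let $\mathcal B_k$ be the ball of radius $\tau^k$ about $\theta^*$.

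We claim that only $e^{o(k)}$ strings $(\sigma_0,\dots,\sigma_{k-1})$ occur in $\mathcal E\cap\mathcal B_k$. Write $v_i^*=v_i(\theta^*)$. The spectral decomposition gives $v_i^*=\operatorname{Re}(\lambda^iu)+o(\rho^i)$ for an eigenvector $u$, which is real if $\lambda$ is real. It also gives $|v_i^*|\ge c\rho^i$, and
$$|v_i(\theta)-v_i^*|\le Ck\tau^k\rho^i\qquad(\theta\in\mathcal B_k,\ i\le k).$$
Thus, within $\mathcal E\cap\mathcal B_k$, the signs $\sigma_0,\dots,\sigma_{i-1}$ determine $\sigma_i$ unless
$$\Big|\Big\langle\sum_{j<i}\sigma_jv_j^*,\,v_i^*\Big\rangle\Big|\le Ck\tau^k|v_i^*|.\tag{5.2}$$
Call a string satisfying (5.2) *ambiguous*.

Fix an integer $L$ and a string of length $h$. Let $l<L$ and $i=h+l<k$. The extensions of the string to length $i$ correspond to polynomials $P(z)=\sum_{j<l}\sigma_{h+j}z^j$. Consider the real-linear functional
$$\ell(z)=\frac{\langle\operatorname{Re}(\lambda^hzu),\,v_i^*\rangle}{\rho^h|v_i^*|}.$$
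For large $h$, $\ell(\lambda^l)$ is bounded below by a positive constant depending on $L$. If $P$ and $P'$ are ambiguous extensions, (5.2) gives
$$\ell(P(\lambda)-P'(\lambda))=O\{k(\tau/\rho)^k\}+o(1)\qquad(h\to\infty).$$
So the values $P(\lambda)$ of the ambiguous extensions lie in a strip whose width tends to zero. If $\lambda$ is real, they lie in an interval whose length tends to zero.

By (iii), for $h\ge h_0(L)$ and large $k$ there are at most two ambiguous extensions for each $l$. A string of length $h$ therefore has at most $2L+1$ occurring extensions by $L$ further signs. The total number of strings is at most $2^{h_0}(2L+1)^{1+k/L}$. Since $L$ is arbitrary, the claim follows.

Now let $\theta,\theta'\in\mathcal E\cap\mathcal B_k$ share their first $k$ signs, and write $\mu=\mu(\theta)$, $\mu'=\mu(\theta')$. Then
$$0=f_{\theta'}^{(d-1)}(\mu')=f_\theta^{(d-1)}(\mu')+O(\nu^k)=f_\theta^{(d)}(\mu)(\mu'-\mu)+O(|\mu'-\mu|^2)+O(\nu^k).$$
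Since $|\mu'-\mu|=O(\tau^k)$, (5.1) forces $|\mu'-\mu|=O(\nu^k)$. The root is simple, so $\partial\mu/\partial\theta_q\ne0$. By Fubini's theorem, each string accounts for a fraction $O\{(\nu/\tau)^k\}$ of $\mathcal B_k$. Thus $\mathcal E$ occupies a fraction at most $e^{o(k)}(\nu/\tau)^k\to0$, contrary to the choice of $\theta^*$. ∎

We return to general $p$. Under B4, Karamata's theorem gives $\varphi(y)\sim P(V>y)/(1-\alpha/p)$. In particular, $\varphi$ is regularly varying with index $-\alpha/p$. Put
$$\varphi_j(y)=\varphi(y/a_j)=E\min(1,a_jV/y).$$
For each $y\ge1$, B3 gives $\varphi_j(y)\to0$ and $\sum_j\varphi_j(y)=\infty$. Call $(m,n]$ a *$y$-window* if $2\le\sum_{m<j\le n}\varphi_j(y)\le3$.

**LEMMA 5.2.** *Assume* B1–B4, *and suppose that $\theta$ leaves a residue. There are $c>0$ and $m_0$ such that, for every $y\ge1$ and every $y$-window $(m,n]$ with $m\ge m_0$,*
$$P(|e_n|>y\mid\mathcal F_m)\ge c\quad\text{on }\{J_m\le y\}.$$

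**PROOF.** Take $r$ from the definition, and $m_0$ so large that $\varphi_j(1)\le1/(2r)$ for $j\ge m_0$. With probability at least $e^{-6}$, all the $a_jV_j$ in the window are at most $y$. Also $E\sum\min(a_jV_j,y)\le3y$. With $K=6e^6$ it follows that
$$P\Big(\sum_{m<j\le n}a_jV_j\le Ky\Big)\ge e^{-6}/2.\tag{5.3}$$
On this event $|e_n-e_m|\le K'y$ by Lemma 3.1(ii), where $K'=C_1(K+1)$. This settles the case $|e_m|>(K'+1)y$, so assume $|e_m|\le(K'+1)y$.

Let $t_0$ and $M>K+1$ be large constants. There are two bounded intervals of positive probability at distance at least $2t_0$ from each other. Hence there are $t_1$ and $c_0>0$ with
$$P(|U|\le t_1,\ |U-t|\ge t_0)\ge c_0\quad\text{for all }t.\tag{5.4}$$
Enlarge $m_0$ so that $a_jt_1^p\le1$ for $j\ge m_0$. For $m<k\le n-r$, let $E_k$ be the event
$$a_kV_k>My,\qquad\sum_{m<j\le n,\ j\ne k,k+1}a_jV_j\le Ky,\qquad|U_{k+1}|\le t_1,\qquad|U_{k+1}-\langle e_k,x_k\rangle|\ge t_0 .$$
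These events are disjoint. Condition first on all innovations except $U_{k+1}$. Then (5.3) and (5.4) give
$$P(E_k\mid\mathcal F_m)\ge cP(a_kV>My)\ge c\,\varphi_k(y)/M .$$
Since $\sum_{m<k\le n-r}\varphi_k(y)\ge1$, the union of the $E_k$ has conditional probability bounded below. It remains to show that $|e_n|>y$ on $E_k$.

Let $D=a_kV_k$. Below, $o(1)$ denotes a quantity that is uniformly small once $t_0$, $M$ and $m_0$ are large. Write $x_j=z_j+U_kv_{j-k}$, with $v_i=0$ for $i<0$. By Lemma 3.1(ii),
$$\sum_{j=m}^na_j|z_j|^p\le C_1(K+2)y=o(D).\tag{5.5}$$
Hence $e_k=o(D)$. For $0\le i<r$ we also have $U_{k+i+1}=o(U_k)$ and
$$x_{k+i}=U_k\{v_i+o(1)\},\qquad a_{k+i}\gamma(x_{k+i})=D\{\operatorname{sgn}(U_k)\gamma(v_i)+o(1)\}.$$

The last condition in $E_k$ gives $e_{k+1}=D\{\sigma w_1+o(1)\}$ for some sign $\sigma$. Suppose that $e_{k+i}=D\{\sigma w_i+o(1)\}$, where $1\le i<r$. The next argument of $\psi$ is $-DU_k\{\sigma\langle w_i,v_i\rangle+o(1)\}$, which is large in modulus. By B2, $e_{k+i+1}=D\{\sigma w_{i+1}+o(1)\}$. Thus $|e_{k+r}|=D\{|w_r|+o(1)\}$.

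For every $\kappa>0$ we have $|u+z|^p\le(1+\kappa)|u|^p+C_\kappa|z|^p$. With (5.5), B3 and the geometric decay of $v_i$, this gives
$$\sum_{j=k+r}^{n-1}J_j\le D\Big\{\sum_{i\ge r}|v_i|^p+o(1)\Big\}.$$
Therefore $|e_n|\ge D\{|w_r|-\sum_{i\ge r}|v_i|^p-o(1)\}$, which exceeds $y$ when the constants are large. ∎

**PROOF OF THEOREM 2.** For $q\ge3$, and for $q=2$ with real roots, the roots have a common modulus only on a null set. By Proposition 5.1 and the remark preceding it, it suffices to treat a parameter that leaves a residue.

Fix $y_0\ge1$, an integer $L$ and $Q>1$, and put $y_i=Q^iy_0$. For large $n$, choose $n=n_0>n_1>\dots>n_L$ so that $(n_{i+1},n_i]$ is a $y_i$-window. Then $n_L\to\infty$ as $n\to\infty$, so each $J_{n_i}\to0$ in probability. Successive conditioning in Lemma 5.2 gives
$$P(|e_{n_i}|\le y_i\text{ for all }i<L)\le(1-c)^L+o(1).$$

For $1\le i<L$ we have $\sum_{n_i<j\le n}\varphi_j(y_{i-1})\le3L$. By regular variation, $\sum_{n_i<j\le n}\varphi_j(y_i)\le3LQ^{-\alpha/p}+o(1)$. Lemma 3.1(ii) and Markov's inequality, applied to $\sum\min(1,a_jV_j/y_i)$, now give
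$$P(|e_n-e_{n_i}|>y_i/2)\le CLQ^{-\alpha/p}+o(1).$$
Consequently
$$\limsup_nP(|e_n|\le y_0/2)\le(1-c)^L+CL^2Q^{-\alpha/p}.$$
Let $Q\to\infty$ and then $L\to\infty$. Since $y_0$ is arbitrary, the theorem follows. ∎

## 6. Additional results

The integrable case requires only a standard averaging argument, which we include for completeness.

**PROPOSITION 6.1.** *Let $\psi$ be Huber's function and $a_n=1/(n+1)$. If the innovation law is admissible and $E|U|^p<\infty$, then $T_n\to\theta$ almost surely for every $\theta\in\Theta_q$.*

**PROOF.** By Lemma 3.1(i), $E|x_0|^p<\infty$. Let $\Phi'=\psi$ and
$$\ell_j(e)=|x_j|^{p-1}\{\Phi(U_{j+1}-\langle e,x_j\rangle)-\Phi(U_{j+1})\},$$
with $\ell_j=0$ if $x_j=0$. This function is convex, vanishes at zero and has Lipschitz constant $|x_j|^p$. Moreover $e_{j+1}=e_j-a_j\nabla\ell_j(e_j)$.

Admissibility gives $E\{\Phi(U-t)-\Phi(U)\}>0$ for $t\ne0$. For $e\ne0$, $\langle e,x_0\rangle$ is not almost surely zero, because $U$ is nondegenerate. Hence $E\ell_0(e)>0$ for $e\neq0$. Fix $\delta>0$ and let $L_\delta=\min_{|e|=\delta}E\ell_0(e)$.

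Divide time into blocks $\exp(hi)\le j<\exp(h(i+1))$. If $e'$ and $e''$ are the errors before and after a block, convexity and the Lipschitz bound give
$$|e''|^2\le|e'|^2-2\sum a_j\ell_j(e')+\Big(\sum J_j\Big)^2,$$
where the sums run over the block. By the ergodic theorem, almost surely $\sum J_j\to hE|x_0|^p$, and $\sum a_j\ell_j(e)\to hE\ell_0(e)$ uniformly on $|e|=\delta$. By convexity, eventually $\sum a_j\ell_j(e)\ge hL_\delta/2$ for all $|e|\ge\delta$.

For small $h$, every late block with $|e'|\ge\delta$ thus reduces the squared error by at least $hL_\delta/2$. Hence $\limsup|e_n|\le\delta+2hE|x_0|^p$. Let $h$ and then $\delta$ tend to zero. ∎

**PROOF OF THEOREM 3.** Theorem 1 and Proposition 6.1 give the positive assertions. Theorem 2, applied to an admissible law with $\alpha=1/2$, gives the negative ones, except when $q=1$ and $|\theta|=1/2$.

In that case take an admissible law with $P(|U|>t)=(\log t)^{-2}$ for large $t$, and put $u=\exp\sqrt n$. For $1\le k<n$, let $E_k$ be the event that
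$$|U_k|>u^2,\qquad |U_{k+1}-e_kX_k|\ge1,\qquad |X_0|+|e_0|\le u,$$
and $|U_j|\le u$ for all $j\in[1,n]$ other than $k$. These events are disjoint. Since $P(|U|>u)=1/n$ and $P(|U|>u^2)=1/(4n)$, (5.4) gives $P(E_k)\ge c/n$ for large $n$.

On $E_k$ the step at time $k$ has length $a_k|X_k|$, and $|X_j-U_k\theta^{j-k}1\{j\ge k\}|\le2u$ for $0\le j\le n$. Therefore
$$|e_n|\ge|U_k|\Big(a_k-\sum_{i\ge1}2^{-i}a_{k+i}\Big)-Cnu\ge\frac{u^2}{(n+1)^2}-Cnu .$$
The right side tends to infinity, so $T_n$ does not converge in probability. ∎

**PROOF OF THEOREM 4.** Put $\beta=\alpha/p$, $\varepsilon=a_n^{1/(1+p)}$ and $h=\varepsilon^\alpha$. Then $hn\to\infty$. For $|\theta|<\lambda<1$ we have $|X_0|\le C\sup_i\lambda^i|U_{-i}|$, so $P(|X_0|>t)\le Ct^{-\alpha}$.

We use the following bound, which needs no independence. If $0<\beta<1$, $Y_j\ge0$ and $P(Y_j>y)\le d_jy^{-\beta}$ for all $y>0$, then
$$P\Big(\sum Y_j>y\Big)\le\sum E\min(1,Y_j/y)\le(1-\beta)^{-1}y^{-\beta}\sum d_j.\tag{6.1}$$

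*Upper bound.* Let $m=[\zeta n]$, with $\zeta\in(0,1/2)$ fixed. Define $R_j$ and $I_j$ with $\delta=\eta=\varepsilon$. Huber's function equals the sign outside $(-1,1)$, so (4.4) holds with $\kappa=0$. Its square bracket is then
$$J_n+\sum_{j=k}^{n-1}(J_j-2J_{j+1})+2N_k .$$
For some $g>0$ and all $m\le j<n$,
$$J_j-2J_{j+1}\le CJ_jI_j+Cn^{-g}J_j-ca_jV_{j+1}.$$
If $I_j=1$, this follows from (3.1). If $I_j=0$, it follows from $|U_{j+1}|\le\varepsilon|X_j|$, $2|\theta|^p\ge1$ and $a_{j+1}/a_j=1-O(1/n)$. The bracket is therefore at most
$$J_n+CN_k+Cn^{-g}H_k-c\sum_{j=k}^{n-1}a_jV_{j+1}.\tag{6.2}$$

For $m\le j\le n$ we have $P(J_j>\varepsilon y)\le Chy^{-\beta}$ for $y>0$, and $P(a_jV_{j+1}>\varepsilon y)\ge chy^{-\beta}$ for $y\ge1$. Choose $\beta<\beta'<\min(1,2\beta)$. With $\xi=\varepsilon|X_j|$,
$$J_j\le C\varepsilon\xi^p,\qquad P(\xi>t)\le Cht^{-\alpha},\qquad P(I_j=1\mid X_j)\le C\min(1,\xi^{-\alpha}).$$
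Since $\alpha<p\beta'<2\alpha$, integration gives $E(J_jI_j/\varepsilon)^{\beta'}\le Ch$.

Let $t_k=1+h(n-k)\le n+1$, and choose $0<2s<\min(g,\,1/\beta-1/\beta')$. With probability tending to one as $M\to\infty$, uniformly in large $n$, all $k\in[m,n)$ satisfy
$$H_k\le M\varepsilon t_k^{1/\beta+s},\qquad N_k\le M\varepsilon t_k^{1/\beta'+s},\qquad\sum_{j=k}^{n-1}a_jV_{j+1}\ge\varepsilon(t_k^{1/\beta-s}-M).$$
To see this, group the $k$ by $t\le t_k<2t$, with $t=1,2,4,\dots$. By (6.1), applied with $\beta$ and with $\beta'$, the first two inequalities fail in a group with probability at most $CM^{-\beta}t^{-\beta s}$. The third can fail only if $(2t)^{1/\beta-s}>M$. By considering the largest term, it then fails with probability at most $\exp(-ct^{\beta s})$. These bounds are summable over $t$.

On this event the negative term in (6.2) carries the highest power of $t_k$. Hence the maximum of (6.2) over $k$ is $O_P(\varepsilon)$.

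There remains the term $R_m-H_m+2N_m$ in (4.4). Let $\Delta=a_nn^{1/\beta}=\varepsilon(hn)^{1/\beta}$, which tends to infinity. By (6.1), $N_m=o_P(\Delta)$. Since $R_m\le|e_0|+\sum_{j<m}J_j$, (6.1) also gives
$$\limsup_nP(R_m>y\Delta)\le Cy^{-\beta}\zeta^{1-b\beta},$$
with $C$ independent of $\zeta$. By (3.1), $H_m\ge ca_n\max_{n/2<j\le n}V_j$, with $c$ independent of $\zeta$. So $H_m/\Delta$ is bounded away from zero in probability, uniformly in $\zeta$. For small $\zeta$ and large $n$, the remaining term is therefore negative with probability as near one as we please. Thus $e_n=O_P(\varepsilon)$.

*Lower bound.* Suppose that $e_n=o_P(\varepsilon)$. Now let $m=n-[\zeta/h]$, so that $a_j/a_n\to1$ uniformly on $[m,n]$. Choose $r$ with $\sum_{i\ge r}|\theta|^{pi}\le1/4$. Let $\kappa$ be small and $t_0$ large. For $m<k\le n-r$, let $E_k$ be the event that
$$|e_m|+J_m\le\kappa\varepsilon,\qquad1\le\varepsilon U_k\le2,\qquad t_0\le U_{k+i+1}\operatorname{sgn}(\theta^i)\le2t_0\quad(0\le i<r),$$
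and $\sum a_jV_j\le\kappa\varepsilon$, where the sum runs over the remaining $j\in(m,n]$.

If $\zeta$ is small, the last condition has probability at least $1/2$ by (6.1). For large $n$ the $E_k$ are then disjoint, each with probability at least $ch$. Their union has probability bounded away from zero.

On $E_k$, decompose $X_j$ as in Lemma 5.2. For large $n$, Lemma 3.1(ii) gives $\sum_{j=m}^n a_j|z_j|^p\le3C_1\kappa\varepsilon$. Hence $|e_j|\le C\varepsilon$ and $|X_j|\le C/\varepsilon$ on $[m,n]$, with $C$ independent of $t_0$. Take $t_0\ge C^2+1$ and $\kappa$ small.

The steps at times $k,\dots,k+r-1$ are then all positive, and the first is at least $3a_nV_k/4$. All other steps between $m$ and $n$ have total length at most $a_nV_k/2$. Since $a_nV_k\ge\varepsilon$, we get $e_n\ge(1/4-\kappa)\varepsilon$ on $E_k$. This is a contradiction. ∎

Two features of Theorem 1 cannot be improved. First, the series in B3 must diverge. If it converges and the rest of B3 holds, Lemma 3.1(ii) gives $\sum J_j<\infty$ almost surely. This sum does not involve $T_0$, so a sufficiently remote starting value is not corrected.

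Second, convergence in probability cannot be replaced by almost sure convergence. Under B1–B4, $\sum P(a_jV>y)=\infty$ for every $y$, so $\limsup J_j=\infty$ almost surely by (3.1). By (5.4), each step has length at least $J_j/2$ with conditional probability bounded below. The conditional Borel–Cantelli lemma then gives $\sup_n|T_n|=\infty$ almost surely. In the cases covered by Theorem 1, the estimate then makes arbitrarily large excursions, although the probability of finding it away from $\theta$ at time $n$ tends to zero.

We have not determined $G_2$ completely, nor which parameters belong to the exceptional null set in Theorem 2(b).

## REFERENCES

ALBORS, A., CLÉMENT, F., KIAMI, S., SODT, B., DING, Y. and ZENG, T. (2024). Approximately jumping towards the origin. arXiv:2412.04284.

CAMPBELL, K. (1982). Recursive computation of *M*-estimates for the parameters of a finite autoregressive process. *Ann. Statist.* **10** 442–453.

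DAVIS, R. A., KNIGHT, K. and LIU, J. (1992). *M*-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40** 145–180.

DAVIS, R. and RESNICK, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Probab.* **13** 179–195.

ENGLUND, J.-E., HOLST, U. and RUPPERT, D. (1989). Recursive estimators for stationary, strong mixing processes: a representation theorem and asymptotic distributions. *Stochastic Process. Appl.* **31** 203–222.

GŁOWACKI, B., KULIK, R. and SOULIER, P. (2026). Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184.

GOFFIN, J.-L. (1977). On convergence rates of subgradient optimization methods. *Math. Programming* **13** 329–347.

KAKEYA, S. (1914). On the partial sums of an infinite series. *Sci. Rep. Tôhoku Imp. Univ.* **3** 159–164.

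KRASULINA, T. P. (1969). On stochastic approximation processes with infinite variance. *Theory Probab. Appl.* **14** 522–526.

SHARIA, T. (2008). Recursive parameter estimation: convergence. *Stat. Inference Stoch. Process.* **11** 157–175.

SHOR, N. Z. (1985). *Minimization Methods for Non-Differentiable Functions.* Springer, Berlin.

SOLOMYAK, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* **142** 611–625.

WANG, H., GÜRBÜZBALABAN, M., ZHU, L., ŞIMŞEKLI, U. and ERDOGDU, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. *Adv. Neural Inf. Process. Syst.* **34**.
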